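\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\medskip\noindent\textsc{Proof.}}{\hspace*{\fill}$\blacksquare$\medskip}

\newcommand{\DLCA}{\mathrm{DLCA}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Nom}{\mathit{Nom}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\val}[1]{\| #1\|}
\newcommand{\row}{\mathsf{row}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\lft}{\mathsf{left}}
\newcommand{\rgt}{\mathsf{right}}
\newcommand{\fan}{\mathsf{fan}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Tp}{\mathit{Tp}}

\begin{document}

\title{A Finitary Axiomatization of the Dynamic Logic\\ of Cognitive Attitudes and its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

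\begin{abstract}
Lorini axiomatized the Dynamic Logic of Cognitive Attitudes by means of a rule with infinitely many premises. We replace it by a one-premise rule with a fresh nominal. The resulting finite calculus is strongly complete for sets of hypotheses that leave infinitely many nominals unused. Our main result is a matching impossibility theorem. For one agent, the logic has no axiomatization by finitely many axiom schemata and finitary rule schemata without side conditions. For any number of agents, it has no such axiomatization whose rules preserve truth in a model. We also prove that validity is $\Sigma^0_1$-complete, hence undecidable, and that it becomes $\Pi^1_2$-complete when plausibility is conversely well-founded and desirability is well-founded. This refutes Lorini's completeness conjecture for the latter models. The formulas used in the negative results mention one agent and no nominals.
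\end{abstract}

\section{Introduction}

Orderings of possible worlds are a common tool of qualitative decision theory \cite{Boutilier} and of the modal theory of belief revision \cite{BaltagSmets,Benthem}. Lorini's Dynamic Logic of Cognitive Attitudes ($\DLCA$) \cite{Lorini19,Lorini21} gives each agent two of them, one for plausibility and one for desirability. Combining them by the program operations of dynamic logic yields many notions of belief, desire and preference.

The main theorem about this logic is a completeness theorem \cite[Theorem 1]{Lorini21}. Its calculus contains a rule, \textbf{Cov}, with one premise for each of infinitely many nominals, so that proofs are infinite objects. The same paper leaves decidability open. It also conjectures that two further axioms give completeness for well-founded models, in which beliefs and desires are always consistent.

Our purpose is to determine how far this completeness theorem can be strengthened. We obtain three results.
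\begin{itemize}
\item \textbf{Cov} can be replaced by a one-premise rule with a fresh nominal. The calculus is then finite, and it is strongly complete for every set of hypotheses that omits infinitely many nominals (Theorem~\ref{thm:complete}).
\item One cannot go on to remove the freshness condition. For one agent, no finite set of schematic axioms and rules, finitary and without side conditions, derives exactly the valid formulas. For any number of agents, the same holds if the rules preserve truth in a model, as all the rules of \cite[Section 4]{Lorini21} do. Both statements also hold without nominals (Theorem~\ref{thm:nonfinite}).
\item Validity is $\Sigma^0_1$-complete over all models and $\Pi^1_2$-complete over well-founded ones (Theorem~\ref{thm:complexity}). Hence the conjectured axiomatization of well-founded models is incomplete, even with its infinitary rule.
\end{itemize}

The first result uses established methods. Rules for fresh names come from modal logic with names \cite{BlackburnCate,Gargov,Passy}, and the use of converse modalities to manage with a single rule goes back to Gabbay \cite{Gabbay}. Related calculi for iteration-free dynamic logic with intersection are given in \cite{Balbiani,Bruse}.

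The second result is the main contribution. Blackburn and ten Cate \cite{BlackburnCate} show that a finite calculus for basic hybrid logic needs non-orthodox rules if \emph{all} its pure extensions are to be complete, which does not settle the case of a single logic. Haiman \cite{Haiman} and Hodkinson and Mikul\'as \cite{Hodkinson} show that the equations of arbitrary binary relations under composition, intersection and converse are not finitely based. We follow the strategy, due to Monk \cite{Monk}, of using unrepresentable structures with a representable limit, and our structures are inspired by the rainbow construction of Hirsch and Hodkinson \cite{Hirsch}. A new construction is needed because $\DLCA$ has no symbols for arbitrary relations. The obstruction must be expressed with two total preorders, and the argument must cover schemata that are only assumed valid for definable programs.

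The closest precedent of the third result is the undecidability of finite satisfiability for two-variable logic with two total preorders, due to Schwentick and Zeume \cite{Schwentick}. Like them, we view the two preorders as the coordinates of a plane: equally plausible worlds form a row, and equally desirable worlds form a column.

Section~\ref{sec:logic} recalls the logic. Sections~\ref{sec:finitary}, \ref{sec:schematic} and \ref{sec:wf} prove the three results in turn. Section~\ref{sec:conclusion} lists open questions.

\section{Dynamic Logic of Cognitive Attitudes}\label{sec:logic}

The models and the language are those of \cite{Lorini21}. Fix disjoint countably infinite sets $\Atm$ of atoms and $\Nom$ of nominals, and a finite set $\Agt$ of agents with $1\in\Agt$. The index $\tau$ ranges over $\{P,D\}$, for plausibility and desirability.

\begin{definition}[Multi-agent cognitive model]
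A multi-agent cognitive model (MCM) consists of a nonempty set $W$, equivalence relations $\equiv_i$ and preorders $\preceq_{i,\tau}$ on $W$ for $i\in\Agt$, and a valuation $V:W\to 2^{\Atm\cup\Nom}$, such that:
\begin{description}
\item[(C1)] $\preceq_{i,\tau}$ is included in $\equiv_i$;
\item[(C2)] $\preceq_{i,\tau}$ is total on each class of $\equiv_i$;
\item[(C3)] every world carries a nominal;
\item[(C4)] no nominal is carried by two worlds.
\end{description}
\end{definition}

A nominal may be true nowhere. Every MCM is countable. Conversely, if $W$ is countable and infinitely many nominals have not yet been interpreted, we can use them to secure C3.

Programs and formulas are given by the following grammar, with $p\in\Atm$ and $x\in\Nom$:
\begin{align*}
\pi &::= {\equiv_i}\mid{\preceq_{i,\tau}}\mid{\preceq^\sim_{i,\tau}}\mid \pi;\pi\mid\pi\cup\pi\mid\pi\cap\pi\mid-\pi\mid\varphi?\\
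\varphi &::= p\mid x\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\pi]\varphi .
\end{align*}
The other connectives are defined as usual, and $\dia\pi\varphi$ is $\neg[\pi]\neg\varphi$.

\begin{definition}[Truth conditions]
Each program $\pi$ denotes a relation $R_\pi$. The programs $\equiv_i$ and $\preceq_{i,\tau}$ denote the relations of the model, and $\preceq^\sim_{i,\tau}$ denotes ${\equiv_i}\setminus{\preceq_{i,\tau}}$. The symbols $;$, $\cup$, $\cap$ and $-$ denote composition, union, intersection and converse. The test $\varphi?$ denotes the identity on the worlds satisfying $\varphi$. Atoms and nominals are evaluated by $V$, the connectives are classical, and $[\pi]\varphi$ is true at $w$ iff $\varphi$ is true at all $R_\pi$-successors of $w$.
\end{definition}

We write $\Gamma\models\varphi$ if $\varphi$ is true at every world of every MCM at which all of $\Gamma$ is true. When $\Gamma$ is empty, $\varphi$ is \emph{valid}. We abbreviate
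\[
{\prec_{i,\tau}}={\preceq_{i,\tau}}\cap-{\preceq^\sim_{i,\tau}},\qquad
\row={\preceq_{1,P}}\cap-{\preceq_{1,P}},\qquad
\col={\preceq_{1,D}}\cap-{\preceq_{1,D}} .
\]
The first program denotes the strict part of $\preceq_{i,\tau}$. The other two denote equivalence relations, whose classes we call \emph{rows} and \emph{columns}.

\section{Finitary Axiomatization}\label{sec:finitary}

We keep the axioms of \cite{Lorini21} and change one rule.\footnote{The test axiom is displayed in \cite{Lorini21} as an implication but is used there as an equivalence. We state the equivalence. For every calculus, finitary or not, the theorems are the least set containing the axioms and closed under the rules.}

\begin{definition}[Calculus $\DLCA^{\mathit{fin}}$]\label{def:calculus}
The axioms are the propositional tautologies, the axiom K for each $[\pi]$, the axioms T, 4 and 5 for each $[\equiv_i]$, the axioms T and 4 for each $[\preceq_{i,\tau}]$, and the following, where $\equiv$ and $\preceq$ stand for $\equiv_i$ and $\preceq_{i,\tau}$:
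\begin{align}
&[\equiv]\varphi\to[\preceq]\varphi\tag{\textbf{Inc}}\\
&(\dia\equiv\varphi\wedge\dia\equiv\psi)\to
\big(\dia\equiv(\varphi\wedge\dia\preceq\psi)\vee\dia\equiv(\psi\wedge\dia\preceq\varphi)\big)\tag{\textbf{Conn}}\\
&[\pi;\pi']\varphi\leftrightarrow[\pi][\pi']\varphi\tag{\textbf{Red}$_;$}\\
&[\pi\cup\pi']\varphi\leftrightarrow([\pi]\varphi\wedge[\pi']\varphi)\tag{\textbf{Red}$_\cup$}\\
&[\varphi?]\psi\leftrightarrow(\varphi\to\psi)\tag{\textbf{Red}$_?$}\\
&([\pi]\varphi\wedge[\pi']\psi)\to[\pi\cap\pi'](\varphi\wedge\psi)\tag{\textbf{Add1}}\\
&(\dia\pi x\wedge\dia{\pi'}x)\to\dia{\pi\cap\pi'}x\tag{\textbf{Add2}}\\
&\varphi\to[\pi]\dia{-\pi}\varphi\tag{\textbf{Conv1}}\\
&\varphi\to[-\pi]\dia\pi\varphi\tag{\textbf{Conv2}}\\
&([\preceq]\varphi\wedge[\preceq^\sim]\varphi)\leftrightarrow[\equiv]\varphi\tag{\textbf{Comp1}}\\
&\dia\preceq x\to[\preceq^\sim]\neg x\tag{\textbf{Comp2}}\\
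&\dia\pi(x\wedge\varphi)\to[\pi'](x\to\varphi)\tag{\textbf{Most}}
\end{align}
The rules are modus ponens, necessitation for each $[\pi]$, and
\begin{equation}
\frac{x\to\varphi}{\varphi}\qquad\text{where $x$ does not occur in $\varphi$.}\tag{\textbf{Name}}
\end{equation}
\end{definition}

In place of \textbf{Name}, the calculus of \cite{Lorini21} has the rule \textbf{Cov}: from $[\pi]\neg x$ for all $x\in\Nom$, infer $[\pi]\bot$.

We write $\Gamma\vdash\varphi$ if $\gamma\to\varphi$ is a theorem of $\DLCA^{\mathit{fin}}$ for some finite conjunction $\gamma$ of members of $\Gamma$. Consistent sets and maximal consistent sets (MCSs) are defined accordingly. A set of formulas is \emph{spare} if infinitely many nominals do not occur in it. The first lemma supplies named witnesses for diamonds.

\begin{lemma}\label{lem:lindenbaum}
Every consistent spare set extends to an MCS $\Delta$ such that, whenever $\dia\pi\varphi\in\Delta$, there is a nominal $x$ with $\dia\pi(x\wedge\varphi)\in\Delta$.
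\end{lemma}
\begin{proof}
First suppose that $\vdash\gamma\to[\pi]\neg x$, where $x$ occurs in neither $\gamma$ nor $\pi$. Then $\vdash\dia\pi x\to\neg\gamma$, so \textbf{Conv2} gives $\vdash x\to[-\pi]\neg\gamma$. By \textbf{Name}, $\vdash\neg\dia{-\pi}\gamma$. Necessitation and \textbf{Conv1} now give $\vdash\gamma\to[\pi]\bot$.

Enumerate all formulas and add each one to the given set if consistency permits. On adding $\dia\pi\varphi$, also add $\dia\pi(x\wedge\varphi)$ for a nominal $x$ not occurring in the current set. If this destroyed consistency, we would have $\vdash\gamma\to[\pi;\varphi?]\neg x$ for a conjunction $\gamma$ of members of that set. The first paragraph would give $\vdash\gamma\to[\pi]\neg\varphi$, a contradiction. The union of the stages is the required MCS.
\end{proof}

Fix such a $\Delta$. Say that $\pi$ \emph{reaches} $x$ if $\dia\pi x\in\Delta$, and in that case put
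\[
\Delta_x=\{\varphi:\dia\pi(x\wedge\varphi)\in\Delta\}=\{\varphi:[\pi](x\to\varphi)\in\Delta\}.
\]
By \textbf{Most}, the two sets are equal and do not depend on the program reaching $x$. By the second description, $\Delta_x$ contains $x$ and all theorems and is closed under modus ponens. By the first, it omits $\bot$ and contains $\varphi$ or $\neg\varphi$ for each $\varphi$. So it is an MCS. If a nominal $y$ belongs to $\Delta_x$, then $\pi$ reaches $y$ and $\Delta_x\subseteq\Delta_y$, whence $\Delta_x=\Delta_y$.

\begin{definition}[Canonical model]
Let $W^c$ consist of the sets $\Delta_x$. For $w,v\in W^c$, let $wS_\pi v$ iff $\dia\pi\varphi\in w$ for all $\varphi\in v$. The model $M^c$ has domain $W^c$, relations $S_{\equiv_i}$ and $S_{\preceq_{i,\tau}}$, and valuation $V(w)=w\cap(\Atm\cup\Nom)$.
\end{definition}

A witness $x$ for $\dia{\top?}\top$ satisfies $\Delta_x=\Delta$, so $\Delta\in W^c$. The existence lemma takes the following form.

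\begin{lemma}\label{lem:existence}
Let $w,v\in W^c$ and let $y$ be a nominal in $v$. Then:
(a) $wS_\pi v$ iff $\dia\pi y\in w$;
(b) $\dia\pi\varphi\in w$ iff some $u\in W^c$ satisfies $wS_\pi u$ and $\varphi\in u$.
\end{lemma}
\begin{proof}
Let $w=\Delta_x$, let $\pi_0$ reach $x$, and put $\pi_1=\pi_0;x?;\pi$. For every $\psi$, we have $\dia\pi\psi\in w$ iff $\dia{\pi_1}\psi\in\Delta$. If $\dia\pi y\in w$, then $\pi_1$ reaches $y$, so $\dia{\pi_1}\psi\in\Delta$ for all $\psi\in\Delta_y=v$. Hence $wS_\pi v$. If $\dia\pi\varphi\in w$, then $\dia{\pi_1}(z\wedge\varphi)\in\Delta$ for some nominal $z$, and we can take $u=\Delta_z$. The other two implications hold by definition.
\end{proof}

\begin{lemma}\label{lem:truth}
$M^c$ is an MCM, and $M^c,w\models\varphi$ iff $\varphi\in w$.
\end{lemma}
\begin{proof}
We have already checked C3 and C4. The axioms T, 4, 5 and \textbf{Inc} give the equivalence relations, the preorders and C1 in the usual way. Let $w,v\in W^c$, with nominals $x\in w$ and $y\in v$. If $wS_{\equiv_i}v$, then \textbf{Conn} and Lemma~\ref{lem:existence}(b) give a world containing $x\wedge\dia{\preceq_{i,\tau}}y$ or $y\wedge\dia{\preceq_{i,\tau}}x$. That world is $w$ or $v$, respectively, and C2 follows.

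The axioms \textbf{Red}, \textbf{Add} and \textbf{Comp} yield
\begin{gather*}
\dia{\pi;\pi'}y\leftrightarrow\dia\pi\dia{\pi'}y,\qquad
\dia{\varphi?}y\leftrightarrow(\varphi\wedge y),\\
\dia{\pi\cup\pi'}y\leftrightarrow(\dia\pi y\vee\dia{\pi'}y),\qquad
\dia{\pi\cap\pi'}y\leftrightarrow(\dia\pi y\wedge\dia{\pi'}y),\\
\dia{\preceq^\sim_{i,\tau}}y\leftrightarrow(\dia{\equiv_i}y\wedge\neg\dia{\preceq_{i,\tau}}y).
\end{gather*}
Also, \textbf{Conv1} and \textbf{Conv2} applied to $x$ and $y$ show that $wS_\pi v$ iff $vS_{-\pi}w$. Together with Lemma~\ref{lem:existence}, these facts are the program cases of a simultaneous induction proving $R_\pi=S_\pi$ and the truth claim. The modal case is Lemma~\ref{lem:existence}(b), and the remaining cases are immediate.
\end{proof}

This gives the strengthened completeness theorem.

\begin{theorem}\label{thm:complete}
For every spare set $\Gamma$ and every formula $\varphi$, we have $\Gamma\vdash\varphi$ iff $\Gamma\models\varphi$. In particular, the theorems of $\DLCA^{\mathit{fin}}$ are exactly the valid formulas.
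\end{theorem}
\begin{proof}
The axioms are valid, and modus ponens and necessitation preserve validity. For \textbf{Name}, let $\varphi$ be false at $w$ and let $x$ not occur in $\varphi$. Keep the nominals of $\varphi$ in place, move $x$ to $w$, and restore C3 with the other nominals. Then $x\to\varphi$ is false at $w$. This proves soundness. If $\Gamma\nvdash\varphi$, then $\Gamma\cup\{\neg\varphi\}$ is consistent and spare, so it is satisfiable by Lemmas~\ref{lem:lindenbaum} and \ref{lem:truth}.
\end{proof}

The restriction on $\Gamma$ cannot be dropped: $\{\neg x:x\in\Nom\}$ is unsatisfiable by C3, while its finite subsets are satisfiable.

\section{Limits of Schematic Axiomatization}\label{sec:schematic}

We now ask whether \textbf{Name} can be traded for finitely many ordinary axioms and rules. We shall define nonstandard interpretations of the language that depend on a set of colours and a set of ranks. Each of the rules in question will hold once there are enough ranks, but a valid formula will fail whenever the ranks are finite in number and sufficiently outnumbered by the colours.

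\subsection{Schematic Rules}

\begin{definition}[Schematic rule]
Schemata are built by the grammar of Section~\ref{sec:logic}, with formula variables $X$ in place of atoms, nominal variables in place of nominals, and program variables $\alpha$ in addition to the atomic programs. An instance replaces these variables uniformly by formulas, nominals and programs.

A schematic rule $\theta_1,\dots,\theta_n/\theta_0$ is a finite list of formula schemata, all of whose instances may be used in derivations. An axiom is a rule with $n=0$. An instance preserves truth if its conclusion is true everywhere in every MCM in which its premises are true everywhere. A rule is model-sound if all its instances preserve truth.
\end{definition}

Apart from \textbf{Name}, the calculus of Definition~\ref{def:calculus} can be presented by finitely many model-sound schematic rules. The rule \textbf{Cov} also preserves truth, but it is infinitary. We shall also consider calculi for the nominal-free language, in which schemata have no nominal variables and instances are nominal-free.

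A weaker property suffices for our argument. Call a rule \emph{safe} if, for some choice of nominals for its nominal variables, truth is preserved by every instance that makes this choice and replaces the other variables by nominal-free expressions. Model-sound rules are safe. For one agent, so are all the rules that matter. The proof uses a substitution familiar from unification in discriminator varieties \cite{Burris}.

\begin{lemma}\label{lem:oneagent}
Let $\Agt=\{1\}$. Suppose that a set of schematic rules derives exactly the valid formulas of the full language, or of the nominal-free language. Then every rule that is used in some derivation is safe.
\end{lemma}
\begin{proof}
Such a rule $\theta_1,\dots,\theta_n/\theta_0$ has an instance $\sigma$ with valid premises. Let $\eta$ be any instance agreeing with $\sigma$ on nominal variables, and put $\gamma=[\equiv_1]\bigwedge_{j=1}^n\eta\theta_j$. Define a third instance $\mu$, with the same choice of nominals, by
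\[
\mu X=(\gamma\wedge\eta X)\vee(\neg\gamma\wedge\sigma X),\qquad
\mu\alpha=(\gamma?;\eta\alpha)\cup((\neg\gamma)?;\sigma\alpha).
\]
In any MCM, every $R_\pi$ is included in $\equiv_1$, and $\gamma$ has a constant truth value on each class of $\equiv_1$. By induction on schemata, $\mu\theta$ agrees with $\eta\theta$ on the classes where $\gamma$ holds, and with $\sigma\theta$ on the other classes. So the premises of $\mu$ are valid, hence derivable. Then $\mu\theta_0$ is derivable, hence valid. It follows that $\gamma\to\eta\theta_0$ is valid, so $\eta$ preserves truth.
\end{proof}

\subsection{Networks and Types}

Let $C$ be a nonempty set of \emph{colours} and $Q$ a nonempty linear order of \emph{ranks}.

\begin{definition}[Network]
A network over $(C,Q)$ consists of:
\begin{itemize}
\item a linearly ordered set of nodes, divided into objects and hubs, with all objects before all hubs;
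\item a colour for each object, and a sort in $\{1,2,3,4\}$ for each hub;
\item an incidence relation between objects and hubs;
\item for each pair of distinct objects, a label $\ell(m,m')=\ell(m',m)$, which is either a rank or one of four symbols $\mathit{ban}_1,\dots,\mathit{ban}_4$.
\end{itemize}
It must satisfy two constraints:
\begin{description}
\item[(N1)] if $\ell(m,m')=\mathit{ban}_k$, then no hub of sort $k$ is incident to both $m$ and $m'$;
\item[(N2)] if $m<m'<m''$ and the three labels between these objects are ranks, then $\ell(m,m')<\ell(m,m'')$.
\end{description}
\end{definition}

A \emph{cell} is a pair $(a,h)$, where $a$ is any node and $h$ is a hub. The \emph{frame} of a network has the cells as worlds. For every agent $i$, the relation $\equiv_i$ is universal, $\preceq_{i,P}$ compares first coordinates, and $\preceq_{i,D}$ compares second coordinates. Each row meets each column in exactly one cell. Hence, under any valuation,
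\begin{equation}\label{eq:hop}
\begin{aligned}
&\row;p?;\col\ \text{ relates $(a,h)$ to $(a',h')$ iff $p$ holds at $(a,h')$},\\
&\col;p?;\row\ \text{ relates $(a,h)$ to $(a',h')$ iff $p$ holds at $(a',h)$}.
\end{aligned}
\end{equation}

The \emph{type} $\tp(u_1,\dots,u_n)$ of a tuple of cells is the isomorphism type of the subnetwork induced on their coordinates, with these $2n$ coordinates named. Isomorphisms preserve all the data, including colours and labels. Let $\Tp_n$ be the set of types of $n$-tuples of cells in all networks over $(C,Q)$.

\begin{definition}[Type semantics]\label{def:types}
An assignment gives a subset of $\Tp_1$ to each atom and formula variable, and a subset of $\Tp_2$ to each program variable. It extends to a value $\val{\cdot}$ for every formula, program and schema, as follows. Nominals and nominal variables have value $\emptyset$. The value of an atomic program consists of the types of the pairs that it relates in frames of networks. The operations $\neg$, $\wedge$, $\cup$, $\cap$ are set-theoretic, and
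\begin{align*}
\val{-\pi}&=\{\tp(v,u):\tp(u,v)\in\val\pi\},\\
\val{\varphi?}&=\{\tp(u,u):\tp(u)\in\val\varphi\},\\
\val{\pi;\pi'}&=\{\tp(u,v):\tp(u,w)\in\val\pi,\ \tp(w,v)\in\val{\pi'}\},\\
\val{[\pi]\varphi}&=\Tp_1\setminus\{\tp(u):\tp(u,v)\in\val\pi,\ \tp(v)\notin\val\varphi\}.
\end{align*}
Inside each pair of braces, the cells belong to a common network, which ranges over all networks over $(C,Q)$.

A rule holds over $(C,Q)$ if every assignment that gives its premises the value $\Tp_1$ also gives its conclusion the value $\Tp_1$.
\end{definition}

\subsection{Safe Rules in the Type Semantics}

With infinitely many ranks, all the witnesses in Definition~\ref{def:types} can be found in a single network. The next lemma is the key step, and it is the reason for having four sorts.

\begin{lemma}\label{lem:extension}
Let $Q$ be infinite. Let $u,v$ be cells of a finite network $A$, and let $t=\tp(u',w',v')\in\Tp_3$ with $\tp(u',v')=\tp(u,v)$. Then $A$ is an induced subnetwork of a finite network having a cell $w$ with $\tp(u,w,v)=t$.
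\end{lemma}
\begin{proof}
Let $S$ be the set of coordinates of $u$ and $v$, so $|S|\le4$. Realize $t$ as $\tp(u,w,v)$ in a network $E$ whose nodes are the coordinates of $u,w,v$. We may assume that the nodes common to $E$ and $A$ are exactly those of $S$, where the two networks agree. Call the nodes of $E\setminus S$ \emph{new}. They are coordinates of $w$, so at most one of them is an object.

On $A\cup E$, keep all the data of $A$ and $E$, and add no further incidences. It remains to choose the order and, if there is a new object, its labels with the objects of $A\setminus S$.

\emph{Case 1: there is no new object, or $S$ contains an object.} Take any linear order that extends those of $A$ and $E$ and puts the objects first. If there is a new object $m$, then $S$ contains at most three hubs, so some sort $k$ does not occur in $S$. Put $\ell(m,m')=\mathit{ban}_k$ for all objects $m'\in A\setminus S$.

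Three objects joined by ranks lie together in $A$ or in $E$, so N2 holds. For N1, consider a hub $h$ incident to two objects, and suppose that these three nodes lie together neither in $A$ nor in $E$. A new node is incident only to nodes of $E$. So the objects are $m$ and some $m'\in A\setminus S$, and $h\in S$. Their label is $\mathit{ban}_k$, and $h$ does not have sort $k$.

\emph{Case 2: there is a new object $m$, and $S$ contains no object.} Then $m$ is the only object of $E$, so we can choose the common order with $m$ least. Let $m_1<\dots<m_n$ be the objects of $A$. Choose ranks $q_1<\dots<q_n$ and put $\ell(m,m_j)=q_j$. This satisfies N2. No ban involves $m$, and no new hub is incident to an object of $A$, so N1 holds too.
\end{proof}

Schematic rules speak only of definable programs. The following lemma shows that, on the frames we need, this is no restriction.

\begin{lemma}\label{lem:define}
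There is a nominal-free program $\mathsf{rel}$, containing five atoms, with the following property. In the frame of a countable network with infinitely many hubs, every binary relation is denoted by $\mathsf{rel}$ under some valuation of these atoms.
\end{lemma}
\begin{proof}
Take atoms $f_1,f_2,g_1,g_2,z$, and put
\[
\delta_j=(\row;f_j?;\col)\cap(\col;g_j?;\row),\qquad \mathsf{rel}=\delta_1;z?;-\delta_2 .
\]
Given a relation, assign hubs injectively to its pairs. Suppose $h$ is assigned to $(u_1,u_2)$, where $u_j=(a_j,h_j)$. Make $z$ true at $(h,h)$, $f_j$ at $(a_j,h)$, and $g_j$ at $(h,h_j)$. Let the five atoms be true nowhere else. By (\ref{eq:hop}), $\delta_j$ relates $(a,h')$ to $(h,h)$ iff $f_j$ holds at $(a,h)$ and $g_j$ at $(h,h')$. By injectivity, this means $(a,h')=u_j$. So $\mathsf{rel}$ denotes the given relation.
\end{proof}

\begin{lemma}\label{lem:infinite}
If $C$ is countable and $Q$ is countably infinite, then every safe rule holds over $(C,Q)$.
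\end{lemma}
\begin{proof}
The set $\Tp_3$ is countable. Start with one hub and apply Lemma~\ref{lem:extension} repeatedly, so that every request $(u,v,t)$ that arises is eventually met. The union is a countable network $G$ that is \emph{saturated}: whenever $u,v$ are cells of $G$ and $u',w',v'$ are cells of some network with $\tp(u',v')=\tp(u,v)$, there is $w$ in $G$ with $\tp(u,w,v)=\tp(u',w',v')$.

Taking $u=v$, we see that each member of $\Tp_2$ whose first cell has type $\tp(u)$ equals $\tp(u,w)$ for some $w$ in $G$. In particular, each hub of $G$ has a larger one, so there are infinitely many hubs. Moreover, any two members of $\Tp_1$ occur in a common network: take a disjoint union, with a ban between the objects if there are two. So $G$ realizes all of $\Tp_1$.

Consider a safe rule and an assignment giving its premises the value $\Tp_1$. Instantiate the nominal variables by the nominals provided by safety, the formula variables by distinct atoms, and the program variables by copies of $\mathsf{rel}$ with disjoint sets of further atoms. By Lemma~\ref{lem:define}, there is a valuation on the frame of $G$ under which the instance of each $X$ holds exactly on $\{u:\tp(u)\in\val X\}$, and the instance of each $\alpha$ denotes $\{(u,v):\tp(u,v)\in\val\alpha\}$. Make the finitely many chosen nominals false everywhere, and name the cells with the others. This is an MCM.

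By induction, the instance of a formula schema $\theta$ is true at $u$ iff $\tp(u)\in\val\theta$, and the instance of a program schema $\pi$ relates $u$ to $v$ iff $\tp(u,v)\in\val\pi$. Indeed, types determine equality of cells and the atomic relations, which settles atomic programs and tests. The Boolean operations and converse are immediate. For composition and boxes, a witness in $G$ is a witness in the sense of Definition~\ref{def:types}, and a witness in any network can be reproduced in $G$ by saturation.

The instantiated premises are therefore true everywhere. By safety, so is the conclusion. As $G$ realizes all of $\Tp_1$, the conclusion of the rule has value $\Tp_1$.
\end{proof}

Compactness transfers this to large finite sets of ranks, with a bound that does not depend on the colours.

\begin{lemma}\label{lem:finite}
For every safe rule there is $n$ such that the rule holds over all $(C,Q)$ with $|Q|\ge n$.
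\end{lemma}
\begin{proof}
The \emph{shape} of a type is obtained by erasing the colours and the values of the ranks, while remembering which labels are ranks. The types in $\Tp_1$, $\Tp_2$ and $\Tp_3$ have their shapes in a finite list independent of $(C,Q)$. A type is a shape together with a tuple of colours and ranks, subject only to the inequalities required by N2. Thus an assignment to the variables of the rule amounts to finitely many relations on the two-sorted structure $(C,Q,<)$, one for each variable and shape.

Permuting, repeating or omitting cells transforms the shape and selects entries of the tuple. So every clause of Definition~\ref{def:types} is a first-order definition, uniform in $(C,Q)$. Hence one first-order sentence expresses that the assignment refutes the rule. If it had models with $Q$ arbitrarily large, then by compactness and the L\"owenheim--Skolem theorem it would have a countable model with $Q$ infinite. This contradicts Lemma~\ref{lem:infinite}.
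\end{proof}

\subsection{Underivable Validities}

Let $N\ge3$, and take atoms $e,s_1,\dots,s_4,p_1,\dots,p_N$. Define the programs
\begin{align*}
\lambda_k&=(\row;e?;\col);(\col;s_k?;\row)&&(k=1,3),\\
\lambda_k&=\col;s_k?;\row&&(k=2,4),\\
\lft&=\lambda_1\cap\lambda_2,\qquad\rgt=\lambda_3\cap\lambda_4,\\
\rho&=((-\lft);\lft)\cap((-\rgt);\rgt)\cap{\prec_{1,P}},\\
\fan_1&=\rho,\qquad\fan_{j+1}=(\fan_j;\rho)\cap\rho .
\end{align*}
Put $\chi_c=[\row](p_c\wedge\bigwedge_{c'\ne c}\neg p_{c'})$ for $1\le c\le N$, and
\[
\Phi_N\;=\;\Big\langle\bigcap_{c=1}^N(\lft;\chi_c?;-\rgt)\Big\rangle\top\;\to\;\dia{\equiv_1}\dia{\fan_{N-1}}\top .
\]
Informally, $\Phi_N$ holds because $N$ worlds lying between the same two endpoints can be listed in order of plausibility.

\begin{lemma}\label{lem:valid}
$\Phi_N$ is valid.
\end{lemma}
\begin{proof}
Let the antecedent hold at $u$. There are a world $v$ and, for each $c$, a world satisfying $\chi_c$ that is reached from $u$ by $\lft$ and from $v$ by $\rgt$. These $N$ worlds belong to the $\equiv_1$-class of $u$. They lie in distinct rows, because the $\chi_c$ are constant on rows and mutually exclusive. By C2 they can be listed as $w_1\prec_{1,P}\dots\prec_{1,P}w_N$. Then $\rho$ relates $w_j$ to $w_{j'}$ whenever $j<j'$. By induction, $\fan_j$ relates $w_1$ to $w_{j+1}$ for all $j<N$.
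\end{proof}

\begin{lemma}\label{lem:fails}
Let $C=\{1,\dots,N\}$ and $Q=\{1,\dots,N-2\}$. Under some assignment over $(C,Q)$, we have $\val{\Phi_N}\ne\Tp_1$.
\end{lemma}
\begin{proof}
Put the type of a cell $(a,h)$ in $\val e$ iff $a=h$. Put it in $\val{s_k}$ iff $h$ has sort $k$ and $a$ is an object incident to $h$. Put it in $\val{p_c}$ iff $a$ is an object of colour $c$.

The equivalences (\ref{eq:hop}) remain correct in the type semantics, since the intermediate cell is made of coordinates of the two endpoints. Consequently, $\tp(u,w)\in\val{\lambda_k}$ iff the first coordinate of $w$ is an object incident to a hub of sort $k$ that is the first coordinate of $u$ (for odd $k$) or the second coordinate of $u$ (for even $k$). For odd $k$, the witness for the outer composition can be taken to be $(h,h)$, where $h$ is that hub.

Take a network consisting of four hubs $h_1,\dots,h_4$ of sorts $1,\dots,4$, and let $u=(h_1,h_2)$ and $v=(h_3,h_4)$. For each $c$ separately, extend it by one object $m$ of colour $c$ incident to all four hubs. The type of $(m,h_1)$ is in $\val{\chi_c}$, and this cell witnesses $\tp(u,v)\in\val{\lft;\chi_c?;-\rgt}$. So $\tp(u)$ belongs to the value of the antecedent of $\Phi_N$.

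Now let $\tp(w,w')\in\val\rho$. The first coordinates of $w$ and $w'$ are objects $m<m'$. For each sort $k$, this type is realized in a network in which $m$ and $m'$ share a hub of sort $k$. The label $\ell(m,m')$ is part of the type, so by N1 it is none of the four bans. It is therefore a rank.

We claim that this rank is at least $j$ for every type in $\val{\fan_j}\subseteq\val\rho$. This is clear for $j=1$. A type in $\val{\fan_{j+1}}$ is realized as $\tp(w,w'')\in\val\rho$ in a network containing a cell $w'$ with $\tp(w,w')\in\val{\fan_j}$ and $\tp(w',w'')\in\val\rho$. The first coordinates are objects $m<m'<m''$ joined by three ranks. By N2, $\ell(m,m'')>\ell(m,m')\ge j$, which proves the claim. Since the largest rank is $N-2$, the set $\val{\fan_{N-1}}$ is empty, and so is the value of the consequent of $\Phi_N$.
\end{proof}

The impossibility theorem follows from these lemmas.

\begin{theorem}\label{thm:nonfinite}
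The following hold both for the full language and for the nominal-free language.
\begin{itemize}
\item[(a)] For any finite nonempty set of agents and any finite set of model-sound schematic rules, the valid formula $\Phi_N$ is underivable for all sufficiently large $N$.
\item[(b)] For one agent, no finite set of schematic rules derives exactly the valid formulas.
\end{itemize}
\end{theorem}
\begin{proof}
Consider finitely many safe rules. By Lemma~\ref{lem:finite}, for all large $N$ they hold over the pair $(C,Q)$ of Lemma~\ref{lem:fails}. Fix the assignment of that lemma. For any instance $\sigma$, the value of $\sigma\theta$ is the value of the schema $\theta$ under $X\mapsto\val{\sigma X}$ and $\alpha\mapsto\val{\sigma\alpha}$. By induction on derivations, every derivable formula has value $\Tp_1$. So $\Phi_N$ is underivable, although it is valid by Lemma~\ref{lem:valid}.

This proves (a). For (b), suppose that such a set exists, and discard the rules that are used in no derivation. The remaining rules are safe by Lemma~\ref{lem:oneagent}, which gives a contradiction.
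\end{proof}

\section{Undecidability and Well-Founded Models}\label{sec:wf}

Call an MCM \emph{well-founded} if, for every agent $i$, it has no infinite ascending $\prec_{i,P}$-chain and no infinite descending $\prec_{i,D}$-chain. Lorini \cite[Section 7]{Lorini21} defines $\DLCA^{\mathit{wf}}$ by adding the axioms
\[
\dia{\equiv_i}\psi\to\dia{\equiv_i}(\psi\wedge[\prec_{i,P}]\neg\psi),\qquad
\dia{\equiv_i}\psi\to\dia{\equiv_i}(\psi\wedge[-{\prec_{i,D}}]\neg\psi)
\]
to the calculus with \textbf{Cov}, and conjectures that it is sound and complete for these models. We compute the complexity of validity by means of a tiling problem. Hardness refers to computable many-one reductions.

\begin{definition}[Tiling]
A tiling system $\mathcal T$ consists of a finite set $T$, a tile $t_0\in T$, relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$ and subsets $T_L,T_R\subseteq T$. A tiling is a map $g:\omega^2\to T$ with $g(0,0)=t_0$ such that, for all $n$ and $j$,
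\[
(g(n,j),g(n,j+1))\in\mathit{Hor},\qquad(g(n,j),g(n+1,j))\in\mathit{Ver}.
\]
Write $j\lhd_g k$ if $g(n,j)\in T_L$ and $g(n,k)\in T_R$ for some $n$. The tiling is well-founded if there is no sequence $j_0,j_1,\dots$ with $j_{m+1}\lhd_g j_m$ for all $m$.
\end{definition}

\begin{lemma}\label{lem:tiling}
The existence of a tiling is $\Pi^0_1$-hard, even when $T_L=T_R=\emptyset$. The existence of a well-founded tiling is $\Sigma^1_2$-hard.
\end{lemma}
\begin{proof}
We use the standard simulation of machines by tilings (see \cite{Harel}). From a nondeterministic Turing machine with a one-way infinite tape, one computes $T$, $t_0$, $\mathit{Hor}$, $\mathit{Ver}$ and a map from tiles to tape symbols. Under this map, the tilings yield exactly the space-time diagrams of the infinite runs from the blank tape, where entry $(n,j)$ is the content of square $j$ at time $n$. The first claim follows by reduction from non-halting.

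By Kleene's normal form (see \cite[Chapter 16]{Rogers}), every $\Sigma^1_2$ set of integers can be written as
\[
\{e:\text{for some }Y\subseteq\omega,\text{ the tree }U^Y_e\text{ has no infinite branch}\},
\]
where the tree $U^Y_e\subseteq\omega^{<\omega}$ is decidable uniformly in $e$ and in the oracle $Y$. Fix a computable injection of $\omega^{<\omega}$ into the odd numbers. Given $e$, construct a machine that runs forever and uses the even squares as workspace. It guesses and stores the successive bits of $Y$, and tests each nonempty finite sequence in turn for membership in $U^Y_e$. For each member, it writes a symbol $L$ on the square coding that sequence and a symbol $R$ on the square coding its parent, and then erases both. It makes no other use of $L$ and $R$.

Let $T_L$ and $T_R$ consist of the tiles mapped to $L$ and $R$. Every infinite run determines a set $Y$, and every $Y$ arises in this way. For a corresponding tiling $g$, the relation $\lhd_g$ is a copy of the child--parent relation of $U^Y_e$. So $g$ is well-founded iff that tree has no infinite branch.
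\end{proof}

To describe tilings in the language, use the tiles as atoms, together with three more atoms $d,s,r$. Put $\mathit{tile}=\bigvee T$ and
\begin{align*}
\mathsf{nextcol}&=\col;d?;\row;s?;\col,&\mathsf{east}&=\row\cap\mathsf{nextcol},\\
\mathsf{nextrow}&=\row;s?;\col;d?;\row,&\mathsf{north}&=\col\cap\mathsf{nextrow},\\
\mathsf{edge}&=r?;\col;({\textstyle\bigvee} T_L)?;\row;({\textstyle\bigvee} T_R)?;\col;r?.
\end{align*}
Let $\Psi_{\mathcal T}$ be $t_0\wedge[\equiv_1]\psi$, where $\psi$ is the conjunction of:
\begin{align}
&\mathit{tile}\to(\dia{\mathsf{east}}\mathit{tile}\wedge\dia{\mathsf{north}}\mathit{tile}\wedge\dia\col r),\label{t1}\\
&[((-\mathsf{nextcol});\mathsf{nextcol})\cap{\prec_{1,D}}]\bot,\label{t2}\\
&\bigwedge_{(t,t')\in T^2\setminus\mathit{Hor}}(t\to[\mathsf{east}]\neg t')\ \wedge\bigwedge_{(t,t')\in T^2\setminus\mathit{Ver}}(t\to[\mathsf{north}]\neg t'),\label{t3}\\
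&[\mathsf{edge}\cap{\preceq_{1,P}}]\bot.\label{t4}
\end{align}

\begin{lemma}\label{lem:reduction}
(a) If $\Psi_{\mathcal T}$ is satisfied in an MCM, then $\mathcal T$ has a tiling. If the MCM is well-founded, the tiling can be taken well-founded.
(b) If $\mathcal T$ has a well-founded tiling, then $\Psi_{\mathcal T}$ is satisfied in a well-founded MCM.
\end{lemma}
\begin{proof}
(a) Let $\Psi_{\mathcal T}$ hold at $w$, and work in the $\equiv_1$-class of $w$. Since $\mathsf{nextcol}$ begins and ends with $\col$, it is in effect a relation between columns. By (\ref{t2}) and C2, each column has at most one successor under it. Likewise, $\mathsf{nextrow}$ is a relation between rows.

By (\ref{t1}), there are two infinite paths of worlds satisfying $\mathit{tile}$ that start at $w$. One follows $\mathsf{east}$, through columns $B_0,B_1,\dots$. The other follows $\mathsf{north}$ inside $B_0$, through rows $A_0,A_1,\dots$. Every $\mathsf{east}$-successor of a world in $A_n\cap B_j$ lies in $A_n\cap B_{j+1}$, because $B_{j+1}$ is the only successor of $B_j$. By induction on $j$, each $A_n\cap B_j$ contains a world $w_{n,j}$ satisfying some tile $g(n,j)$. Choose $w_{0,0}=w$ and $g(0,0)=t_0$. The world $w_{n,j}$ is related to $w_{n,j+1}$ by $\mathsf{east}$ and to $w_{n+1,j}$ by $\mathsf{north}$. So $g$ is a tiling by (\ref{t3}).

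By (\ref{t1}), we can choose $v_j\in B_j$ satisfying $r$. If $j\lhd_g k$, then $\mathsf{edge}$ relates $v_j$ to $v_k$, so $v_k\prec_{1,P}v_j$ by (\ref{t4}) and C2. An infinite descending $\lhd_g$-sequence thus gives an infinite ascending $\prec_{1,P}$-chain.

(b) Let $g$ be a well-founded tiling. Choose ordinals $\beta_j$ such that $j\lhd_g k$ implies $\beta_j<\beta_k$, and let
\[
W=(\omega\times\omega)\cup\{(\omega+\beta_j,j):j<\omega\}.
\]
For every agent $i$, let $\equiv_i$ be universal. Put $(\xi,j)\preceq_{i,P}(\xi',j')$ iff $\xi'\le\xi$, and $(\xi,j)\preceq_{i,D}(\xi',j')$ iff $j\le j'$. For $n,j<\omega$, make $g(n,j)$ true at $(n,j)$, $d$ at $(n,n)$, $s$ at $(n,n+1)$, and $r$ at $(\omega+\beta_j,j)$. Make these atoms true nowhere else. After naming the worlds we have a well-founded MCM.

Here $\mathsf{nextcol}$ relates column $j$ exactly to column $j+1$, and $\mathsf{nextrow}$ relates row $n<\omega$ exactly to row $n+1$. This gives (\ref{t1})--(\ref{t3}). The program $\mathsf{edge}$ relates $(\omega+\beta_j,j)$ to $(\omega+\beta_k,k)$ only if $j\lhd_g k$. In that case $\beta_j<\beta_k$, which gives (\ref{t4}). So $\Psi_{\mathcal T}$ holds at $(0,0)$.
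\end{proof}

These lower bounds are tight.

\begin{theorem}\label{thm:complexity}
For any finite nonempty set of agents, validity is $\Sigma^0_1$-complete over all MCMs and $\Pi^1_2$-complete over well-founded MCMs. Both lower bounds hold for nominal-free formulas that mention one agent.
\end{theorem}
\begin{proof}
When $T_L=T_R=\emptyset$, every tiling is well-founded. So Lemmas~\ref{lem:tiling} and \ref{lem:reduction} give both lower bounds, through the formulas $\neg\Psi_{\mathcal T}$. The valid formulas are recursively enumerable by Theorem~\ref{thm:complete}.

Since MCMs are countable, a set of integers can code a model together with the denotations of the formulas and programs occurring in $\varphi$. That the code is correct and that $\varphi$ holds at some world is an arithmetical condition. Well-foundedness is a $\Pi^1_1$ condition. Hence satisfiability in a well-founded MCM is $\Sigma^1_2$.
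\end{proof}

\begin{corollary}
$\DLCA^{\mathit{wf}}$ is incomplete for well-founded MCMs. More generally, no calculus with an arithmetical set of axioms, finitary rules with an arithmetical set of instances, and possibly \textbf{Cov}, is sound and complete for them.
\end{corollary}
\begin{proof}
A formula is a theorem of such a calculus iff it belongs to every set that contains the axioms and is closed under the rules. This closure condition is arithmetical, so the set of theorems is $\Pi^1_1$ and cannot be $\Pi^1_2$-hard. The calculus $\DLCA^{\mathit{wf}}$ is sound, since its axioms hold in well-founded MCMs and its rules preserve truth. It is therefore incomplete.
\end{proof}

Theorem~\ref{thm:complexity} also refutes another conjecture of \cite[Section 7]{Lorini21}, according to which nominal-free satisfiability reduces to an EXPTIME-complete Boolean modal logic.

\section{Conclusion and perspectives}\label{sec:conclusion}

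The infinitary rule of $\DLCA$ can be replaced by a rule with a fresh nominal, but not by finitely many model-sound schematic rules. For one agent, it cannot be replaced by finitely many schematic rules of any kind. Over well-founded models, even the infinitary rule is insufficient. Two questions remain.

\paragraph{Several agents}
Lemma~\ref{lem:oneagent} relies on $[\equiv_1]$ reaching every world that a program can reach, which fails for two or more agents. In that case we have not excluded a finite schematic calculus whose rules preserve validity without preserving truth in a model.

\paragraph{Fragments}
The formulas $\Phi_N$ and $\Psi_{\mathcal T}$ intersect composite programs. Our negative results therefore do not cover the fragment without intersection and complement considered in \cite{Lorini21}. It would be useful to know how much intersection can be added to that fragment before the limits established here appear.

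\end{document}
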